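# Network Assisted Covariate Estimation with Dependent Edges: Minimax Rates and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for predicting node covariates in latent variable networks assume that edges are independent given the latents. In a sparse graph, this rules out the clustering seen in social networks. We replace independence by the requirement that two edges at a common node be nearly uncorrelated. Let $\rho$ be the scale of the edge probabilities, and let $m$ randomly chosen nodes out of $n$ reveal their covariates. If $\rho m\to\infty$, a single exhaustive-search estimator is consistent for every bounded link function and every bounded covariate that the link identifies. This condition is necessary. Under Lipschitz and two-hop separation conditions in latent dimension $d\ge2$, the minimax squared error has order
$$\min\Big\{1,\ \frac{\log(e+\rho m)}{\rho m}+m^{-2/(d+2)}\Big\}.$$
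For full-rank links, a polynomial-time method is also consistent when $\rho m\to\infty$. Low-rank links behave differently. Assuming that noisy sparse parities are hard, for every $\alpha>0$ there is a low-rank model with pairwise independent edges on which no polynomial-time method asymptotically beats a constant prediction, at any degree up to $n^{1-\alpha}$. We also find the thresholds for several intermediate amounts of independence.

## 1 Introduction

Some members of a social network have disclosed an attribute, and we want to predict it for everyone else. Mao, Chakrabarti and Sarkar [21] asked for a method that provably does this in sparse latent variable networks, without knowing the link function. They proposed CN-VEC, which compares two-hop neighborhoods and needs degree $n^{1/3}$ up to logarithms. For low-rank links, their spectral method SVD-RBF needs only polylogarithmic degree.

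These guarantees leave the link function open, but they fix how the edges are drawn: each pair of nodes tosses its own independent coin. In a sparse graph of this kind, two friends of a person are almost never friends with each other. Real ties form in schools, workplaces and towns. Such groups create many triangles, and many large eigenvalues that have nothing to do with the covariate. Can we still predict, and what does it cost?

We keep the edge probabilities $\rho f(\mathbf z_i,\mathbf z_j)$ and drop independence. We say that the edges have *order 1* if any two edges at a common node are nearly uncorrelated. Nothing else is assumed about their joint law. They have *order $s$* if, in addition, no set of at most $2s$ edges is much more likely than in an independent graph of density $\rho$. Write $\nu=n\rho$ for the scale of the degree. With $m\le n/2$ randomly placed labels, our results are as follows.

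| | Order 1 | Order $s\in\{2,3,5\}$ |
|---|---|---|
| Consistency for all identifiable models, iff | $\rho m\to\infty$ | $\nu,\ m,\ m\nu^s/n\to\infty$ |
| Minimax risk, capped at 1 (Assumption 3.2, $d\ge2$) | $\frac{\log(e+\rho m)}{\rho m}+m^{-\frac2{d+2}}$ | $\frac1\nu+\frac{\log(e+m\nu^s/n)}{m\nu^s/n}+m^{-\frac2{d+2}}$ |
| Polynomial-time consistency for all full-rank links, iff | $\rho m\to\infty$ | $\nu,\ m,\ m\nu^s/n\to\infty$ |
| Polynomial-time consistency for all identifiable models, given $m\ge n^{\Omega(1)}$, iff | $\nu\ge n^{1-o(1)}$ | $\nu\ge n^{1/s-o(1)}$ |

The "only if" in the last row assumes hardness of sparse learning parity with noise (LPN). All other entries are unconditional, and the positive results hold for every $s$.

Two conclusions stand out. First, when a constant fraction of nodes is labeled, as in [21], independence has little statistical value. Any diverging degree suffices without it, and the minimax risk grows by at most the logarithm of the degree.

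Second, independence has great computational value, and removing it reverses the roles of the two model classes in [21]. Full-rank links stay easy down to the statistical threshold. Low-rank links can become intractable even in nearly dense graphs.

The statistical upper bounds come from one inequality that holds on every fixed graph (Theorem 3.1). Section 2 discusses earlier work. Section 3 gives the model, algorithms and theorems, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Related work

**Prediction in latent variable networks:** Spectral embeddings give consistent vertex classification for dot product graphs [23] and for universal kernels [24]. Neighbor averaging is analyzed for geometric links in [16], at any diverging degree. These papers and [21] use conditionally independent edges. Our result for full-rank links is closest to [24]. Recent theory for graph neural networks [12] uses observed node features, which we do not have.

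**Latent distances and edge probabilities:** For finite-rank matrices with independent observations, Borgs et al. [11] reach polylogarithmic degree by comparing large neighborhoods. Xu [25] gives rates for spectral graphon estimation with independent edges. We do not estimate the edge probabilities as a first step.

**Dependent edges:** Sparse models with clustering appear in [10], and community detection under particular forms of dependence is studied in [5, 22, 27]. It is known that the informative eigenvector need not be a leading one [5]. Alon and Nussboim [2] study $k$-wise independent graphs by the trace method, and show that a union of two random cliques can be pairwise independent. We use both ideas. To our knowledge, the label threshold, minimax rate and complexity of covariate estimation under limited independence were not known.

**Tools:** Searching the span of the large eigenvectors is the subspace enumeration of [4, 18]. Recovering a nonlinear fixed point from its projection on that span follows the idea of determining modes [15]. Our selection rule adapts the minimum distance method [26], and regression on graph eigenvectors goes back at least to [8]. Sparse LPN is a standard assumption [1, 3, 6, 14], whose connection to tensor completion [7] is close to our reduction.

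## 3 Proposed Work

We observe the adjacency matrix $\mathbf A$ of a simple undirected graph on $[n]$, and the covariates $\{X_i:i\in S\}$.

**Model.** The nodes have latents $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$. For a symmetric $f$ with values in $[0,1]$, put $\mathbf P_{ij}=\rho f(\mathbf z_i,\mathbf z_j)$ for all $i,j$. We assume
$$\mathrm P(\mathbf A_{ij}=1\mid\mathbf Z)=\mathbf P_{ij}\quad(i\ne j),\qquad X_i=g(\mathbf z_i)+\epsilon_i,$$
where $|g|\le1$ and $\nu=n\rho\in[1,n]$. Given $(\mathbf Z,\mathbf A)$, the $\epsilon_i$ are independent, with mean zero and variance at most $\sigma^2$. The set $S$ is uniform among sets of size $m$, independently of everything else, and $2\le m\le n/2$. The risk is
$$\mathcal R=\mathrm E\Big[\frac1{n-m}\sum_{i\notin S}\big(\hat X_i-g(\mathbf z_i)\big)^2\Big],$$
and an estimator is consistent if $\mathcal R\to0$. Vector covariates can be treated coordinatewise.

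**Assumption 3.1** (edges of order $s$). For a constant $\Gamma\ge1$:

1. $|\mathrm{Cov}(\mathbf A_{ij},\mathbf A_{ij'}\mid\mathbf Z)|\le\Gamma\rho/n$ for all distinct $i,j,j'$.
2. If $s\ge2$, then $\mathrm P(\mathbf A_e=1\text{ for all }e\in E\mid\mathbf Z)\le\Gamma\rho^{|E|}$ for every set $E$ of at most $2s$ node pairs.

Edges that are $2s$-wise independent given $\mathbf Z$ have order $s$.

**Example 3.1** (hidden groups). Assign each node independently to one of $N=\lfloor1/\rho\rfloor$ equally likely groups. Link two members of the same group with probability $N\rho f(\mathbf z_i,\mathbf z_j)$, and add no other edges. These edges are pairwise independent and have the required probabilities. Yet no edge joins two groups, and if $f$ is bounded below, two neighbors of a node are adjacent with probability bounded below.

We use the next assumption for rates, and the one after it for consistency.

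**Assumption 3.2** (Lipschitz model). The latents have any joint law on a subset of $[0,1]^d$, on which $g$ and every $f(\cdot,\mathbf z)$ are $L$-Lipschitz. For a constant $\ell>0$ and some $\Delta=\Delta(\mathbf Z)\ge0$,
$$D_{ij}:=\frac{\|(\mathbf e_i-\mathbf e_j)^T\mathbf P^2\|}{n^{3/2}\rho^2}\ \ge\ \ell\|\mathbf z_i-\mathbf z_j\|-\Delta\qquad\text{for all }i,j.$$

This inequality follows from the lower bound in Assumption 3.2 of [21]. We ask for a Lipschitz link in place of the upper bound there.

**Assumption 3.3** (identifiable model). The latents are i.i.d. with law $\mu$ on a standard Borel space. The triple $(\mu,f,g)$ is fixed, $f$ is measurable, and $g(\mathbf z)$ is almost surely a measurable function of $f(\mathbf z,\cdot)\in L^2(\mu)$.

This says that nodes which link in the same way have the same mean covariate. Let $T$ be the integral operator with kernel $f$. We call the link *full-rank* if $T$ is injective on $L^2(\mu)$, in which case every bounded measurable $g$ is identifiable. Gaussian links and blockmodels with an invertible block matrix are full-rank.

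For a vector or matrix with $n$ rows, write $\|\mathbf V\|_n=n^{-1/2}\|\mathbf V\|_F$. Functions are applied row by row. Let $r_\tau(\mathbf W)$ count the singular values of $\mathbf W$ above $\tau$. Put $\psi(x)=x\log(e+1/x)$ and $\psi(0)=0$; this function is increasing and concave. Constants $c,C$ do not depend on $n,m,\rho$.

### 3.1 Model-Agnostic Algorithm

Under order 1, $\mathbf A$ can be far from $\mathbf P$ in spectral norm. What survives is that averaging a fixed function of the latents over a node's neighbors gives nearly the right answer. We express this without reference to any random model.

**Definition 3.1.** Let $d,K$ be positive integers. A triple $(\phi,F,h)$ is *admissible* if all three maps are $K$-Lipschitz on $[0,1]^d$, the maps $\phi,F$ take values in the unit ball of $\mathbb R^K$, and $h$ takes values in $[-1,1]$. A *$(d,K)$-description* of $\mathbf W\in\mathbb R^{n\times n}$ with *defect* $\eta$ consists of an admissible triple and points $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^d$ such that
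$$\|\mathbf W\phi(\mathbf x)-F(\mathbf x)\|_n\le\eta,\qquad \|F(\mathbf x_i)-F(\mathbf x_j)\|\ge\|\mathbf x_i-\mathbf x_j\|/K-\eta\quad\text{for all }i,j.\tag{1}$$

In words, the average features of a node's neighbors determine its own position. A graph may have very many descriptions. We will list them all, up to small error, and let the labels choose.

**Codes.** Fix $(d,K)$. Put $\tau=1/(4K^2)$ and $r=r_\tau(\mathbf W)$, and let $\boldsymbol\Pi$ project onto the top $r$ left singular vectors of $\mathbf W$. For each $\delta\in(0,1]$, fix minimal $\delta$-nets of three sets:

- the cube $[0,1]^d$;
- the admissible triples, in the supremum norm;
- the ball $\{\mathbf V\in\mathbb R^{n\times K}:\boldsymbol\Pi\mathbf V=\mathbf V,\ \|\mathbf V\|_n\le1\}$.

A *code at scale $\delta$* consists of a nonempty subset $Q$ of the first net, an element $(\tilde\phi,\tilde F,\tilde h)$ of the second, and an element $\mathbf V$ of the third. To *decode* it, start from any $\mathbf w^0\in Q^n$ and repeat the following step $\lceil\log_2(1/\delta)\rceil$ times:
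$$\mathbf U^t=\mathbf V+(\mathbf I-\boldsymbol\Pi)\mathbf W\tilde\phi(\mathbf w^t),\qquad \mathbf w_i^{t+1}\in\arg\min_{\mathbf q\in Q}\|\tilde F(\mathbf q)-\mathbf U_i^t\|.\tag{2}$$
The decoded vector is $\tilde h$ applied to the last iterate.

**Selection.** The procedure $\mathrm{SELECT}(\mathcal V,S',U)$ takes a finite set $\mathcal V$ of candidate vectors and a labeled subset $S'$ of a population $U\subseteq[n]$. Its inner products and norms are averages over $U$. Put $b^2=|S'|/(1+\log(2|\mathcal V|^2))$. For each direction $\mathbf u=(\mathbf v-\mathbf v')/\|\mathbf v-\mathbf v'\|_U$ between candidates that differ on $U$, let $\hat\theta_{\mathbf u}$ be the average over $j\in S'$ of $X_ju_j$ clipped to $[-b,b]$. Return a candidate minimizing $\max_{\mathbf u}|\langle\mathbf v,\mathbf u\rangle_U-\hat\theta_{\mathbf u}|$.

> **Algorithm 1** SUB-SEARCH
>
> **Input:** a matrix $\mathbf W$, and $\{X_i:i\in S\}$
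>
> 1. Split $S$ at random into $S_1,S_2$ of sizes $\lceil m/2\rceil,\lfloor m/2\rfloor$.
> 2. For each $(d,K)\in[m]^2$, put $\delta_0^2=\min\{1,m^{-2/(d+2)}+r/m\}$. Decode all codes at the scales $\delta=2^{-j}\in[\delta_0,1]$ to get a set $\mathcal V_{d,K}$. Let $\hat{\mathbf y}_{d,K}=\mathrm{SELECT}(\mathcal V_{d,K},S_1,[n])$.
> 3. Return $\hat{\mathbf X}=\mathrm{SELECT}(\{\hat{\mathbf y}_{d,K}\},S_2,[n]\setminus S_1)$.

**Theorem 3.1** (every graph). *Fix any $\mathbf W\in\mathbb R^{n\times n}$ and $\mathbf y\in[-1,1]^n$. Let $X_i=y_i+\epsilon_i$, with the noise and $S$ as above. For every $(d,K)$-description of $\mathbf W$ with defect $\eta$, SUB-SEARCH estimates $\mathbf y$ with risk*
$$\mathcal R\le C_0\|\mathbf y-h(\mathbf x)\|_n^2+C\big(\eta^2+\psi(r/m)+m^{-2/(d+2)}\big),\qquad r=r_{1/(4K^2)}(\mathbf W).$$
*Here $C_0$ is absolute and $C$ depends only on $d,K,\sigma$.*

*Proof Sketch.* Outside its top $r$ directions, $\mathbf W$ shrinks errors by the factor $\tau$. Once the top directions are guessed, (2) is a contraction up to $O(\delta)$. So $Kr$ numbers and a few Lipschitz functions determine all $n$ positions. See Section A. □

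**Remark 3.1.** The theorem also applies outside our model. For example, take the random walk matrix of any graph on points of $[0,1]^d$ with no isolated nodes. With $K=d$ and $\phi(\mathbf x)=F(\mathbf x)=\mathbf x/\sqrt d$, the defect is at most the length of the longest edge.

From now on, SUB-SEARCH is run with $\mathbf W=\mathbf A/\nu$. It uses no model parameter other than $\rho$. Define
$$\mathcal E_s=\min\Big\{1,\ \frac1\nu+\psi\Big(\frac{n}{m\nu^s}\Big)+m^{-2/(d+2)}\Big\}.$$

**Theorem 3.2** (minimax rate).

*(a) For every $s\ge1$, under Assumptions 3.1 and 3.2, SUB-SEARCH has $\mathcal R\le C(\mathcal E_s+\mathrm E\Delta^2)$.*

*(b) Let $d\ge2$, $s\in\{1,2,3,5\}$ and $\sigma\ge1$, and let the constants $L,1/\ell,\Gamma$ be large enough. Every estimator has $\mathcal R\ge c\,\mathcal E_s$ on some model satisfying Assumptions 3.1 and 3.2 with $\mathrm E\Delta^2\le\Gamma/n$. For $s=1$, the edges can be taken exactly pairwise independent. With fully independent edges, the lower bound $c(1/\nu+m^{-2/(d+2)})$ holds.*

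*Proof Sketch.* The leading eigenvectors of $\mathbf P$ give a description with squared defect of order $1/\nu+\Delta^2$. A trace bound gives $\mathrm Er=O(1+n/\nu^s)$. For the lower bound, we hide about $n/\nu^s$ groups whose latents lie on a circle. Each group can be rotated without changing the graph, so it must learn its rotation from its own labels. An oscillating $g$ makes this cost the logarithm in $\psi$. See Sections B and C. □

**Remark 3.2.** For $s=1$ and $m=\Theta(n)$, the minimax risk has order $\log(e+\nu)/\nu+n^{-2/(d+2)}$. Full independence can improve this by at most the factor $\log(e+\nu)$.

Consistency needs no smoothness. Consider the condition
$$\nu\to\infty,\qquad m\to\infty,\qquad m\nu^s/n\to\infty.\tag{3}$$
For $s=1$, it is equivalent to $\rho m\to\infty$.

**Theorem 3.3** (every link).

*(a) For every $s\ge1$, under Assumptions 3.1 and 3.3, SUB-SEARCH is consistent if (3) holds.*

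*(b) If $s\in\{1,2,3,5\}$ and (3) fails, there is a full-rank two-block model with edges of order $s$ on which no estimator is consistent.*

### 3.2 A Polynomial-Time Algorithm

SUB-SEARCH is an exhaustive search. A cheaper method keeps many eigenvectors, most of them irrelevant to the covariate, and fits a polynomial in them.

> **Algorithm 2** SVD-POLY
>
> **Input:** $\mathbf A$, and $\{X_i:i\in S\}$
>
> 1. Split $S$ into $S_1,S_2$ as before.
> 2. For all positive integers $R,t$ with $(R+1)^t\le m$:
>    - Take the $R$ orthonormal eigenvectors of $\mathbf A$ with the largest absolute eigenvalues. Let $\mathbf v_i\in\mathbb R^R$ be $\sqrt n$ times their $i$th row. Replace $\mathbf v_i$ by zero if $\|\mathbf v_i\|>R$.
>    - Let $\mathcal P_{R,t}=\{(p(\mathbf v_i))_{i\le n}:p\text{ a polynomial of degree at most }t\}$.
>    - Project $\frac n{|S_1|}\sum_{j\in S_1}X_j\mathbf e_j$ onto $\mathcal P_{R,t}$, and clip its entries to $[-1,1]$. Call the result $\hat{\mathbf y}_{R,t}$.
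> 3. Return $\hat{\mathbf X}=\mathrm{SELECT}(\{\hat{\mathbf y}_{R,t}\},S_2,[n]\setminus S_1)$.

**Complexity:** There are at most $m^2$ spaces, each of dimension at most $m$. So SVD-POLY runs in polynomial time. It has no tuning parameters and does not use $\rho$.

**Theorem 3.4.** *Let $s\ge1$. Under Assumptions 3.1 and 3.3, SVD-POLY is consistent in each of the following cases:*

*(a) the link is full-rank and (3) holds;*

*(b) $m\ge n^{\Omega(1)}$ and $\nu\ge n^{1/s-o(1)}$.*

*Proof Sketch.* Each eigenfunction of $T$ with nonzero eigenvalue lies approximately in the span of the retained eigenvectors. For a full-rank link, linear combinations of these eigenfunctions approximate $g$. In general we need their products, which raises the dimension from $R$ to about $R^t$. See Section B. □

### 3.3 A Barrier for Low-Rank Models

Is the degree condition in Theorem 3.4(b) a weakness of the algorithm? Under the following assumption, it is not.

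**Assumption 3.4** (sparse LPN). For every $b>1$ there are an integer $k$ and $\gamma\in(0,1)$ with the following property. Draw uniformly random functions $\pi_1,\dots,\pi_k:[N]\to\{\pm1\}$. Then draw $\lceil N^b\rceil$ independent samples $(\mathbf c,Y)$, where $\mathbf c$ is uniform on $[N]^k$ and $Y=\xi\prod_a\pi_a(c_a)$ for an independent sign $\xi$ with mean $\gamma$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing these from samples in which $Y$ is an independent uniform sign.

This block form follows from the usual one [1, 3] by keeping the constant fraction of equations with one variable in each of $k$ blocks. Known polynomial-time methods need about $N^{k/2}$ samples, and sum-of-squares lower bounds support this limit [20].

Put $\bar s=s$ for $s\in\{1,2,3,5\}$, and $\bar s=2s$ otherwise.

**Theorem 3.5.** *Suppose Assumption 3.4 holds, and fix $s\ge1$ and $\alpha\in(0,1)$. There are $k$ and $\gamma>0$ for which the identifiable model of rank $k+1$,*
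$$\mathbf z_i\sim\mathrm{Unif}\{\pm1\}^k,\qquad f(\mathbf z,\mathbf z')=\frac12+\frac{\mathbf z^T\mathbf z'}{2k},\qquad g(\mathbf z)=\gamma\prod_{a=1}^kz_a,$$
*with covariates $X_i\in\{\pm1\}$, has the following property. Along any sequence with $1\le\nu\le n^{(1-\alpha)/\bar s}$, there is an edge law of order $s$ under which every polynomial-time estimator has $\mathcal R\ge\gamma^2-o(1)$. For $s=1$, the edges are exactly pairwise independent.*

*Proof Sketch.* Each node joins $k$ hidden groups. In its $a$th group, it links only to members that share its $a$th latent coordinate. The graph leaves one sign per group undetermined, and each label is a noisy parity of $k$ such signs. See Section D. □

**Remark 3.3.** Predicting zero has risk $\gamma^2$. Take $s=1$, $m=\lfloor n/2\rfloor$ and $\nu=n^{0.99}$. SUB-SEARCH is consistent on the hard model, while efficient methods learn nothing. If the edges are instead drawn independently with the same probabilities, SVD-POLY is consistent by Theorem 3.4(b).

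**Remark 3.4.** The list $\{1,2,3,5\}$ records where $q$-regular graphs with girth above $2s$ and $O(q^s)$ vertices are classically known to exist. For $s\ge2$, our lower-bound laws satisfy Assumption 3.1 but are not exactly $2s$-wise independent.

## 4 Conclusion

Covariate estimation does not need independent edges. If edges at a common node are nearly uncorrelated, every identifiable covariate can be estimated as soon as $\rho m\to\infty$. For Lipschitz models with two-hop separation in dimension $d\ge2$, we found the minimax rate up to constants. Full-rank links admit an efficient consistent method under the same label condition, while some low-rank links do not, assuming sparse LPN. We leave open matching lower bounds for $d=1$ and for $s\notin\{1,2,3,5\}$, and the best polynomial-time rate for full-rank links.

# Supplementary Material

Section A treats a fixed graph. Section B proves the upper bounds for random graphs, Section C the statistical lower bounds, and Section D the hardness result.

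## A Guarantee on Every Graph (Proof of Theorem 3.1)

**Lemma A.1.** *Let $\mathbf y\in[-1,1]^n$ and $\mathcal V$ be fixed, and let $S'$ be a uniform subset of $U$ of size $m'$. The output $\hat{\mathbf v}$ of SELECT satisfies*
$$\mathrm E\|\hat{\mathbf v}-\mathbf y\|_U^2\le18\min_{\mathbf v\in\mathcal V}\|\mathbf v-\mathbf y\|_U^2+C_\sigma\frac{\log(e|\mathcal V|)}{m'}.$$

*Proof.* Put $M=1+\sigma^2$ and $H=m'/b^2=1+\log(2|\mathcal V|^2)$. Fix a direction $\mathbf u$. Let $Y_j$ be the clipped value of $X_ju_j$, and let $\bar\theta$ be the average of $\mathrm EY_j$ over $U$. The average of $\mathrm E(X_ju_j)^2$ is at most $M$, so $|\bar\theta-\langle\mathbf y,\mathbf u\rangle_U|\le M/b$.

Maclaurin's inequality bounds the mean product of nonnegative numbers over a uniform $m'$-subset by the $m'$th power of their mean. Together with $e^x\le1+x+x^2$ for $|x|\le1$, it gives
$$\mathrm E\exp\Big(\pm\frac1b\sum_{j\in S'}Y_j\Big)\le\Big(\frac1{|U|}\sum_{j\in U}\mathrm Ee^{\pm Y_j/b}\Big)^{m'}\le\exp\Big(\pm\frac{m'\bar\theta}b+HM\Big).$$
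Let $\zeta=\max_{\mathbf u}|\hat\theta_{\mathbf u}-\langle\mathbf y,\mathbf u\rangle_U|$. Markov's inequality and a union bound give, for $x\ge0$,
$$\mathrm P\big(\zeta>(2M+1+x)/b\big)\le2|\mathcal V|^2e^{-H(1+x)}\le e^{-x}.$$
Hence $\mathrm E\zeta^2\le(2M+3)^2H/m'$.

Let $\mathbf v^*$ be a candidate closest to $\mathbf y$. Its objective value is at most $\|\mathbf v^*-\mathbf y\|_U+\zeta$, and so is that of $\hat{\mathbf v}$. Using the direction between them, $\|\hat{\mathbf v}-\mathbf v^*\|_U\le2\|\mathbf v^*-\mathbf y\|_U+2\zeta$. Thus $\|\hat{\mathbf v}-\mathbf y\|_U\le3\|\mathbf v^*-\mathbf y\|_U+2\zeta$. Square and take expectations. □

Apply the lemma to step 3 of either algorithm, conditionally on $S_1$ and its labels. There are at most $m^2$ candidates, and $n/2\le n-m\le|U|\le n$. So for each candidate $\hat{\mathbf y}$ from step 2,
$$\mathcal R\le72\,\mathrm E\|\hat{\mathbf y}-\mathbf y\|_n^2+C_\sigma\frac{\log m}m.\tag{4}$$

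**Lemma A.2.** *Given a $(d,K)$-description with defect at most $\delta\le1$, some code at scale $\delta$ decodes to a vector within $C\delta$ of $h(\mathbf x)$ in $\|\cdot\|_n$.*

*Proof.* Let $Q$ contain the net points within $\delta$ of some $\mathbf x_j$. Choose $(\tilde\phi,\tilde F,\tilde h)$ within $\delta$ of $(\phi,F,h)$, and $\mathbf V$ within $\delta$ of $\boldsymbol\Pi F(\mathbf x)$. Put $a_t=\|\mathbf w^t-\mathbf x\|_n$. We have
$$\mathbf U^t-F(\mathbf x)=[\mathbf V-\boldsymbol\Pi F(\mathbf x)]+(\mathbf I-\boldsymbol\Pi)[\mathbf W\phi(\mathbf x)-F(\mathbf x)]+(\mathbf I-\boldsymbol\Pi)\mathbf W[\tilde\phi(\mathbf w^t)-\phi(\mathbf x)].$$
Since $\|(\mathbf I-\boldsymbol\Pi)\mathbf W\|\le\tau$,
$$\|\mathbf U^t-F(\mathbf x)\|_n\le2\delta+\tau(Ka_t+\delta).\tag{5}$$

Fix $i$, and put $\omega_i=\|\mathbf U_i^t-F(\mathbf x_i)\|$. Whenever $\|\mathbf q-\mathbf x_j\|\le\delta$, we have $\|\tilde F(\mathbf q)-F(\mathbf x_j)\|\le(K+1)\delta$. Some point of $Q$ is within $\delta$ of $\mathbf x_i$, so the minimum in (2) is at most $\omega_i+(K+1)\delta$. The minimizer is within $\delta$ of some $\mathbf x_j$, and for this $j$,
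$$\|F(\mathbf x_j)-F(\mathbf x_i)\|\le2\omega_i+2(K+1)\delta.$$
The second inequality in (1) gives $\|\mathbf w_i^{t+1}-\mathbf x_i\|\le2K\omega_i+C\delta$. By (5),
$$a_{t+1}\le2K^2\tau a_t+C\delta=a_t/2+C\delta.$$
Since $a_0\le\sqrt d$, the last iterate is within $C\delta$ of $\mathbf x$. Applying $\tilde h$ finishes the proof. □

*Proof of Theorem 3.1.* The risk is at most 4. By enlarging $C$, we may assume $\eta\le1$ and $m\ge\max(d,K)$.

Bounded Lipschitz functions on $[0,1]^d$ have supremum-norm $\delta$-nets of logarithmic size $O(\delta^{-d})$ [19]. There are $\exp(O(\delta^{-d}))$ choices of $Q$, and at most $(3/\delta)^{Kr}$ choices of $\mathbf V$. There are $O(\log m)$ scales. By the choice of $\delta_0$,
$$\frac{\log(e|\mathcal V_{d,K}|)}m\le C\big(m^{-2/(d+2)}+\psi(r/m)\big).$$
One of the scales satisfies $\max(\eta,\delta_0)\le\delta\le2\max(\eta,\delta_0)$. By Lemma A.2, some candidate is within $\|\mathbf y-h(\mathbf x)\|_n+C(\eta+\delta_0)$ of $\mathbf y$. Now apply Lemma A.1 and (4), using $r/m\le\psi(r/m)$ and $(\log m)/m\le Cm^{-2/3}$. □

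## B Upper Bounds (Proof of Theorems 3.2(a), 3.3(a) and 3.4)

Put $\mathbf W=\mathbf A/\nu$, $\mathbf B=\mathbf P/\nu$ and $\mathbf y=g(\mathbf Z)$. We apply Section A conditionally on $(\mathbf Z,\mathbf A)$. The joint law of the edges enters only through the next lemma.

**Lemma B.1.** *Under Assumption 3.1:*

*(i) If $\mathbf u\in[-1,1]^n$ is a function of $\mathbf Z$, then $\mathrm E\|(\mathbf W-\mathbf B)\mathbf u\|_n^2\le(\Gamma+2)/\nu$.*

*(ii) For each fixed $\tau>0$, $\mathrm E\,r_\tau(\mathbf W)\le C(1+n/\nu^s)$.*

*Proof.* (i) Given $\mathbf Z$, the variance of $(\mathbf A\mathbf u)_i$ is at most $n\rho+n^2\Gamma\rho/n=(1+\Gamma)\nu$. Its mean differs from $(\mathbf P\mathbf u)_i$ by at most $\rho$.

(ii) We have $r_\tau(\mathbf W)\le(\tau\nu)^{-2s}\,\mathrm{tr}\,\mathbf A^{2s}$. For $s=1$, use $\mathrm E\,\mathrm{tr}\,\mathbf A^2\le n\nu$. For $s\ge2$, group the closed walks of length $2s$ by their pattern of repeated vertices. The number of patterns depends only on $s$. A pattern with $v$ vertices and $e$ distinct edges contributes at most $\Gamma n^v\rho^e$.

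If its graph is a tree, each edge is used at least twice, so $v=e+1$ and $e\le s$. Otherwise $v\le e\le2s$. Thus $\mathrm E\,\mathrm{tr}\,\mathbf A^{2s}\le C(n\nu^s+\nu^{2s})$. □

*Proof of Theorem 3.2(a).* Write $\mathbf B=n^{-1}\sum_a\lambda_a\mathbf u_a\mathbf u_a^T$, with the $\mathbf u_a$ orthonormal in $\|\cdot\|_n$. Since $0\le f\le1$, we have $\sum_a\lambda_a^2\le1$ and $\sum_a\lambda_a^2u_{ai}^2\le1$. Also,
$$\sum_a\lambda_a^2(u_{ai}-u_{aj})^2=\frac1n\sum_l\big(f(\mathbf z_i,\mathbf z_l)-f(\mathbf z_j,\mathbf z_l)\big)^2\le L^2\|\mathbf z_i-\mathbf z_j\|^2,\tag{6}$$
and $D_{ij}^2=\sum_a\lambda_a^4(u_{ai}-u_{aj})^2$.

Put $\theta=\ell/(2L)$, and fix an integer $K\ge\max(\theta^{-2},L,2/\ell)$. At most $K$ eigenvalues have $|\lambda_a|>\theta$. Let $\phi(\mathbf z_i)$ have the coordinates $\lambda_au_{ai}$ for these $a$, padded with zeros. By (6), $\phi$ is well defined and $L$-Lipschitz on the latents. Extend it to the cube by Kirszbraun's theorem, and project onto the unit ball. Extend $g$ to $h$ in the same way, and let $F$ have the coordinates $\lambda_a\phi_a$.

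Then $\mathbf B\phi(\mathbf Z)=F(\mathbf Z)$. Applying (6) to the discarded eigenvalues,
$$\|F(\mathbf z_i)-F(\mathbf z_j)\|\ge D_{ij}-\theta L\|\mathbf z_i-\mathbf z_j\|\ge\tfrac\ell2\|\mathbf z_i-\mathbf z_j\|-\Delta.$$
So $\mathbf x=\mathbf Z$ gives a description with defect $\eta=\Delta+\|(\mathbf W-\mathbf B)\phi(\mathbf Z)\|_n$. By Lemma B.1 and the concavity of $\psi$,
$$\mathrm E\eta^2\le2\mathrm E\Delta^2+C/\nu,\qquad \mathrm E\psi(r/m)\le C\psi(1/m)+C\psi\big(n/(m\nu^s)\big).$$
Since $\psi(1/m)\le Cm^{-2/3}$ and $\mathcal R\le4$, Theorem 3.1 gives the claim. □

**Eigenfunctions.** Now suppose Assumption 3.3 holds. If $T=0$, then $g$ is constant. In that case $\mathbf y$ belongs to every $\mathcal P_{R,t}$, and equal points $\mathbf x_i$ with $\phi=F=0$ describe it with defect zero. So assume $T\ne0$.

Let $\lambda_a$ now be the nonzero eigenvalues of $T$, with orthonormal eigenfunctions $u_a$. Put $\phi_a(\mathbf z)=\int f(\mathbf z,\cdot)u_a\,d\mu$. Then $\sum_a\phi_a^2\le1$ by Bessel's inequality, and $T\phi_a=\lambda_a\phi_a$.

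Given $\mathbf z_i$, the entry $(\mathbf B\phi_a(\mathbf Z))_i$ is an average of bounded independent terms. All but one have mean $\lambda_a\phi_a(\mathbf z_i)$. Together with Lemma B.1(i), this gives
$$\mathrm E\|\mathbf W\phi_a(\mathbf Z)-\lambda_a\phi_a(\mathbf Z)\|_n^2\le C/\nu.\tag{7}$$

For almost every $\mathbf z$, we have $f(\mathbf z,\cdot)=\sum_a\phi_a(\mathbf z)u_a$. So $g$ is a function of $(\phi_a)_a$. Fix $\varepsilon>0$. By martingale convergence and the density of polynomials in $L^2$ of a compactly supported measure, there are $J\geq1$ and a polynomial $p$ such that
$$\mathrm E\big(g(\mathbf z)-p(\Phi(\mathbf z))\big)^2\le\varepsilon,\qquad \Phi=(\phi_1,\dots,\phi_J).\tag{8}$$
If the link is full-rank, the $\phi_a$ span a dense subspace of $L^2(\mu)$, so $p$ can be taken linear.

*Proof of Theorem 3.3(a).* Put $\mathbf x_i=(\mathbf 1+\Phi(\mathbf z_i))/2\in[0,1]^J$. Let $\phi(\mathbf x)$ be the projection of $2\mathbf x-\mathbf 1$ onto the unit ball, and let $F=\mathrm{diag}(\lambda_1,\dots,\lambda_J)\phi$. Let $h(\mathbf x)$ be $p(2\mathbf x-\mathbf 1)$ clipped to $[-1,1]$.

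For a large fixed $K$, after padding with zeros, this is a $(J,K)$-description. It has $\mathrm E\eta^2=O(1/\nu)$ by (7). By (3) and Lemma B.1(ii), $\mathrm E\psi(r/m)\to0$. Theorem 3.1 and (8) give $\limsup\mathcal R\le C_0\varepsilon$, and $\varepsilon$ is arbitrary. □

*Proof of Theorem 3.4.* Take $p$ from (8), of degree at most $t$, with $t=1$ in case (a). Choose deterministic integers $R$ such that
$$\frac R{1+n/\nu^s}\to\infty,\qquad\frac{R^t}m\to0,\qquad\frac{R^{t-1}}{\sqrt\nu}\to0.\tag{9}$$
In case (a), this is possible by (3). In case (b), take $R=\lceil(1+n/\nu^s)\log n\rceil=n^{o(1)}$.

Let $\boldsymbol\Pi_R$ project onto the retained eigenvectors, and put $\tau=\frac12\min_{a\le J}|\lambda_a|$. By Lemma B.1(ii), $r_\tau(\mathbf W)\le R$ with probability tending to one. On that event, every discarded eigenvalue of $\mathbf W$ is at distance at least $\tau$ from $\lambda_1,\dots,\lambda_J$. So (7) gives
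$$\|(\mathbf I-\boldsymbol\Pi_R)\Phi(\mathbf Z)\|_n=O_P(\nu^{-1/2}).$$

Before truncation, $(\boldsymbol\Pi_R\phi_a(\mathbf Z))_i=\boldsymbol\beta_a^T\mathbf v_i$ for some $\|\boldsymbol\beta_a\|\le1$, and the average of $\|\mathbf v_i\|^2$ is $R$. Hence at most $n/R$ rows are truncated. Using the truncated rows, define $q_i=p(\boldsymbol\beta_1^T\mathbf v_i,\dots,\boldsymbol\beta_J^T\mathbf v_i)$, so that $\mathbf q\in\mathcal P_{R,t}$.

On $[-R,R]^J$, the polynomial $p$ is $CR^{t-1}$-Lipschitz. On a row set to zero, both $q_i$ and $p(\Phi(\mathbf z_i))$ are bounded. Therefore
$$\|\mathbf q-p(\Phi(\mathbf Z))\|_n=O_P\big(R^{t-1}\nu^{-1/2}+R^{-1/2}\big)=o_P(1).$$
The distance from $\mathbf y$ to $\mathcal P_{R,t}$ is always at most 1. With (8), this gives $\limsup\mathrm E\,\mathrm{dist}(\mathbf y,\mathcal P_{R,t})^2\le2\varepsilon$.

Condition on $(\mathbf Z,\mathbf A)$. For a vector $\mathbf u$ with $\|\mathbf u\|_n=1$, the statistic $|S_1|^{-1}\sum_{j\in S_1}X_ju_j$ has mean $\langle\mathbf y,\mathbf u\rangle_n$ and variance at most $(1+\sigma^2)/|S_1|$. Sum over an orthonormal basis of $\mathcal P_{R,t}$. Since clipping cannot increase the error,
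$$\mathrm E\|\hat{\mathbf y}_{R,t}-\mathbf y\|_n^2\le\mathrm E\,\mathrm{dist}(\mathbf y,\mathcal P_{R,t})^2+\frac{2(1+\sigma^2)(R+1)^t}m.$$
By (4) and (9), $\limsup\mathcal R\le144\varepsilon$. □

## C Lower Bounds (Proof of Theorems 3.2(b) and 3.3(b))

### C.1 Hiding many groups

**Lemma C.1.** *Let $n\ge C_s\nu^{\bar s}$. There are an integer $N\in[c_sn/\nu^{\bar s},n]$, i.i.d. uniform labels $c_1,\dots,c_n\in[N]$, and a random graph $\mathbf H$ that joins only nodes with equal labels, such that*
$$\mathrm P(\mathbf H_{ij}=1)=\rho,\qquad|\mathrm{Cov}(\mathbf H_{ij},\mathbf H_{ij'})|\le C_s\rho/n,\qquad\mathrm P(E\subseteq\mathbf H)\le(3\rho)^{|E|}$$
*for distinct $i,j,j'$ and $|E|\le2s$. For $s=1$, the edges are pairwise independent.*

*Proof.* For $s=1$, use Example 3.1 with $f=1$. Two distinct pairs both have equal labels with probability $N^{-2}$, whether or not they share a node.

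Let $s\ge2$. Take a $q$-regular graph $G_0$ with $q\ge8s\nu$, girth greater than $2s$, and $M\le C_s\nu^{\bar s}$ vertices. For $s=2,3,5$, use the incidence graph of a projective plane, generalized quadrangle or generalized hexagon. These exist whenever $q-1$ is a prime power, and have girth $2s+2$ and $O(q^s)$ vertices [9]. For other $s$, $q$-regular graphs of girth greater than $2s$ with $O(q^{2s})$ vertices exist for all $q\ge3$ [13]. Note that $16\le q<M\le n$.

Put $N=\lceil4n/M\rceil\le5n/M$. If a group has at most $M$ members, map them to $G_0$ by a uniform injection and copy the edges of $G_0$. Give larger groups no edges. Call the resulting graph $\mathbf H'$.

For $t=2,3$, let $p_t$ be the probability that a group has at most $M$ members, given that it contains $t$ specified nodes. The number of other members has mean and variance at most $M/4$. So $p_t\ge1-1/M$ by Chebyshev's inequality. Hence
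$$\rho':=\mathrm P(\mathbf H'_{ij}=1)=\frac{q\,p_2}{N(M-1)}\ge\rho,$$
$$\mathrm P(\mathbf H'_{ij}=\mathbf H'_{ij'}=1)=\frac{q(q-1)p_3}{N^2(M-1)(M-2)}=\rho'^2\big(1+O(1/q)\big).$$

Let $|E|\le2s$. If $E$ contains a cycle, it cannot be present. If $E$ is a forest, the labels agree along its edges with probability $N^{-|E|}$. Given the labels, place its at most $4s$ nodes with parents before children. Each child has at least $M-4s\ge M/2$ free positions, of which at most $q$ are adjacent to its parent. Thus
$$\mathrm P(E\subseteq\mathbf H')\le\big(2q/(NM)\big)^{|E|}\le(3\rho')^{|E|}.$$

Obtain $\mathbf H$ by keeping each edge independently with probability $\rho/\rho'$. The covariance becomes $O(\rho^2/q)=O(\rho/n)$, and the other claims follow. □

Given a link $f$, define the *grouped model* as follows. Draw $(\mathbf c,\mathbf H)$ independently of $\mathbf Z$, and keep each edge $ij$ of $\mathbf H$ independently with probability $f(\mathbf z_i,\mathbf z_j)$. The result has edge probabilities $\mathbf P_{ij}$ and order $s$. For $s=1$, its edges are pairwise independent given $\mathbf Z$.

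### C.2 Proof of Theorem 3.2(b)

We use standard Gaussian noise and i.i.d. latents from one of two designs.

- **Cube:** $\mathbf z$ is uniform on $[0,1]^d$, and $f(\mathbf z,\mathbf z')=(1+\mathbf z^T\mathbf z')/(d+1)$.
- **Circle:** $\mathbf z=\frac12(1+\cos\vartheta,1+\sin\vartheta,0,\dots,0)$ for a uniform angle $\vartheta$, and $f=\frac12+\frac14\cos(\vartheta-\vartheta')$.

In both, $f(\mathbf z,\mathbf z')=\chi(\mathbf z)^T\chi(\mathbf z')$ for an affine map $\chi$ that is bi-Lipschitz on the latent set and has $\boldsymbol\Sigma=\mathrm E\chi\chi^T\succ0$. If $\hat{\boldsymbol\Sigma}$ is the empirical version of $\boldsymbol\Sigma$, then
$$D_{ij}^2=(\chi(\mathbf z_i)-\chi(\mathbf z_j))^T\hat{\boldsymbol\Sigma}^3(\chi(\mathbf z_i)-\chi(\mathbf z_j)).$$
By Chebyshev's inequality, $\hat{\boldsymbol\Sigma}\succeq\boldsymbol\Sigma/2$ except with probability $O(1/n)$. So the separation condition holds for small $\ell$, with $\Delta=0$ on this event and $\Delta=\ell\sqrt d$ otherwise. In particular, $\mathrm E\Delta^2=O(1/n)$.

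It suffices to treat the three terms of $\mathcal E_s$ separately. Let $I$ be a uniform unlabeled node, so that $\mathcal R=\mathrm E(\hat X_I-g(\mathbf z_I))^2$.

**The term $m^{-2/(d+2)}$.** Use the cube with independent edges, and reveal $\mathbf Z$. The graph then carries no information about $g$. What remains is regression with $m$ uniform design points and integrated squared loss. Its minimax risk over bounded Lipschitz functions is at least $cm^{-2/(d+2)}$ [17, Theorem 3.2 and its proof].

**The term $1/\nu$.** Use the circle with independent edges and $g=\cos\vartheta$. Reveal every angle except $\vartheta_I$. Only row $I$ of $\mathbf A$ depends on this angle.

Shifting $\vartheta_I$ by $u=\nu^{-1/2}$ changes each edge probability by at most $\rho u/4$. Each such probability $p$ has $p(1-p)\ge\rho/16$. So the Kullback–Leibler divergence between the two laws of the row is at most $n\rho u^2=1$, and their total variation distance is at most $2^{-1/2}$. The risks at $\vartheta$ and $\vartheta+u$ therefore sum to at least
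$$\tfrac12(1-2^{-1/2})\big(\cos\vartheta-\cos(\vartheta+u)\big)^2.$$
Averaging over $\vartheta$ gives $\mathcal R\ge c/\nu$.

**The term $\psi(n/(m\nu^s))$.** If $n<C_s\nu^s$, this term is $O(m^{-2/3})$ and is already covered. Otherwise use the grouped model on the circle. Put $\kappa=m/N$ and
$$J=16+\lfloor\kappa^{1/4}\rfloor,\qquad\beta^2=\min\Big\{J^{-3},\frac{\log J}{2\kappa}\Big\},\qquad g(\vartheta)=\beta\sqrt{2/J}\,\sum_{a=1}^J\cos a\vartheta.$$
Then $|g|\le1$, $|g'|\le\sqrt2$, and $\|g\|_2=\beta$ under the uniform law. Also $\beta^2\ge c\min\{1,\psi(1/\kappa)\}$.

Let $U$ be the group of $I$. Represent its angles as $\vartheta_j=\Theta+\omega_j$, where $\Theta$ and the $\omega_j$ are independent and uniform. Reveal the groups, all angles outside $U$, and all $\omega_j$. The edges inside $U$ depend only on differences of angles. So the posterior of $\Theta$ depends only on
$$\mathcal D=\{(\omega_j,X_j):j\in S\cap U\}.$$
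Write $g_\Theta=g(\Theta+\cdot)$ and $\hat g=\mathrm E[g_\Theta\mid\mathcal D]$. Since $\omega_I$ is uniform and independent of $(\Theta,\mathcal D)$, every estimator has $\mathcal R\ge\mathrm E\|\hat g-g_\Theta\|_2^2$.

We have $\mathrm E|S\cap U|=\kappa$. Comparing each label with a standard Gaussian bounds the mutual information between $\Theta$ and $\mathcal D$ by $\kappa\beta^2/2\le\frac14\log J$.

Next fix a nonzero $v\in L^2$. Every Fourier coefficient of $g$ has squared modulus at most $\beta^2/(2J)$, so
$$\mathrm E\langle g_\Theta,v\rangle^2\le\beta^2\|v\|_2^2/(2J).$$
If $\|g_\Theta-v\|_2^2\le\beta^2/2$, then projecting $g_\Theta$ onto the line through $v$ shows that $\langle g_\Theta,v\rangle^2\ge\beta^2\|v\|_2^2/2$. By Markov's inequality, this has probability at most $1/J$. For $v=0$, the probability is zero. Fano's inequality now gives
$$\mathrm P\big(\|\hat g-g_\Theta\|_2^2\le\beta^2/2\big)\le\frac{\frac14\log J+\log2}{\log J}\le\frac12.$$
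Thus $\mathcal R\ge\beta^2/4$. Since $N\ge c_sn/\nu^s$, this is at least $c\min\{1,\psi(n/(m\nu^s))\}$. □

### C.3 Proof of Theorem 3.3(b)

Take uniform $z_i\in\{\pm1\}$, $f(z,z')=\frac12+\frac14zz'$, $g(z)=z$, and standard Gaussian noise. This link is full-rank. Since (3) fails, one of the following cases holds along a subsequence.

*The degree $\nu$ is bounded.* Use independent edges, and reveal all latents except $z_I$. For either value of $z_I$, node $I$ is isolated with probability at least $(1-3\rho/4)^n\ge4^{-\nu}$. So $\mathcal R\ge4^{-\nu}$.

*The number of labels $m$ is bounded.* Use independent edges, and reveal all products $z_jz_I$. The only information about $z_I$ is then $m$ observations of it in Gaussian noise. The risk is bounded away from zero.

*We have $m\to\infty$, but $m\nu^s/n$ is bounded.* Then $n/\nu^s\to\infty$, so the grouped model is available, and $\kappa=m/N$ is bounded. Reveal the groups, the latents outside the group of $I$, and the products $z_jz_I$ inside it. With probability at least $1/2$, this group has at most $2\kappa$ labels. The previous argument applies on that event. □

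## D Hardness for Low-Rank Models (Proof of Theorem 3.5)

Take $k$ and $\gamma$ from Assumption 3.4 with $b=2/\alpha$. The model is identifiable because $f(\mathbf z,\cdot)$ determines $\mathbf z$. For large $n$, Lemma C.1 applies with $N\ge c_sn^\alpha$, so $n\le N^b$.

**The edge law.** Draw $k$ independent copies $(\mathbf c^a,\mathbf H^a)$ from Lemma C.1, independently of $\mathbf Z$. Each pair $ij$ independently chooses a uniform layer $a=a(ij)\in[k]$. Put
$$\mathbf A_{ij}=\mathbf H^a_{ij}\,1(z_{ia}=z_{ja}),\qquad X_i=\xi_i\prod_az_{ia},\tag{10}$$
where the $\xi_i$ are independent signs with mean $\gamma$. The covariates follow our model with $\sigma\le1$, and
$$\mathrm P(\mathbf A_{ij}=1\mid\mathbf Z)=\frac\rho k\sum_a1(z_{ia}=z_{ja})=\rho f(\mathbf z_i,\mathbf z_j).$$

For distinct pairs $e,e'$, independence of the layer choices gives
$$|\mathrm{Cov}(\mathbf A_e,\mathbf A_{e'}\mid\mathbf Z)|\le k^{-2}\sum_a|\mathrm{Cov}(\mathbf H^a_e,\mathbf H^a_{e'})|.$$
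This proves part 1 of Assumption 3.1, and pairwise independence when $s=1$. For part 2, condition on the layer choices and multiply the bounds of Lemma C.1 across layers.

**The reduction.** We are given $n$ samples $((c_i^1,\dots,c_i^k),Y_i)$ from one of the two distributions in Assumption 3.4. For each $a$, generate $\mathbf H^a$ from the labels $(c_i^a)_i$ as in Lemma C.1. Draw the layer choices, and independent uniform signs $t_{ia}$. Set
$$\mathbf A_{ij}=\mathbf H^a_{ij}\,1(t_{ia}=t_{ja})\quad\text{for }a=a(ij),\qquad X_i=Y_i\prod_at_{ia}.$$
A polynomial-size randomized circuit can do this with $G_0$ built in. Rounding the sampling probabilities changes the law by $o(1)$ in total variation.

Suppose the samples are noisy parities, and define $z_{ia}=t_{ia}\pi_a(c_i^a)$. These latents are uniform and independent of the groups, the graphs $\mathbf H^a$, the layer choices and the noise. If $\mathbf H^a_{ij}=1$, then $c_i^a=c_j^a$, so $t_{ia}=t_{ja}$ exactly when $z_{ia}=z_{ja}$. Also $X_i=\xi_i\prod_az_{ia}$. Hence $(\mathbf Z,\mathbf A,\mathbf X)$ has the law (10).

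Draw $S$ and a uniform $I\notin S$. Run a given polynomial-time estimator on $\mathbf A$ and $\{X_i:i\in S\}$. Clip its output to $[-1,1]$, which cannot increase its risk. Accept with probability $(1+\hat X_IX_I)/2$.

If the $Y_i$ are uniform signs, then $X_I$ is uniform and independent of $\hat X_I$, so we accept with probability $1/2$. If they are noisy parities, we accept with probability $\frac12+\frac12\mathrm E[\hat X_Ig(\mathbf z_I)]$. Assumption 3.4 therefore forces $\mathrm E[\hat X_Ig(\mathbf z_I)]\to0$. Finally,
$$\mathcal R=\gamma^2-2\,\mathrm E[\hat X_Ig(\mathbf z_I)]+\mathrm E\hat X_I^2\ge\gamma^2-o(1).\qquad\square$$
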